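\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\alphab}{\boldsymbol{\alpha}}
\newcommand{\Phib}{\boldsymbol{\Phi}}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\Lambdab}{\boldsymbol{\Lambda}}

\begin{document}

\title{Deriving the Exact Error of Sliding Window Gaussian Density Tracking from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Sliding Window Error from a Single Identity}
\institute{}
\maketitle

\begin{abstract}
A sliding window kernel density estimator tracks a changing density by weighting recent batches of data. For Gaussian data and a Gaussian kernel, Wang, Ding and Shahrampour expressed its mean integrated squared error (MISE) as an explicit quadratic function of the weights. We give a simpler, self-contained proof of their theorem, including its bias and variance formulas. After the square is expanded, each term of the MISE is a multiple of the density at zero of one normal random variable, so its value is found by adding variances. The proof needs neither the product formula for Gaussian densities nor a formula for the pointwise mean or variance of the estimator.
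\end{abstract}

\section{Introduction}

The accuracy of a sliding window kernel density estimator depends on how past data are weighted. Wang, Ding and Shahrampour first chose the weights through an asymptotic upper bound on the MISE \cite{wang2022}, and later found the exact MISE for evolving Gaussian densities \cite{wang2024}. Exact formulas for a static density are much older. For example, Fryer \cite{fryer1976} treats a normal density, and Marron and Wand \cite{marron1992} treat normal mixtures; see also \cite{wandjones1995}. Long, El Karoui and Rice \cite{long2014} allow the target to be a noisy version of the sampled density. Wand \cite{wand1992} allows moving average dependence. The usual derivation, followed in \cite{wang2024}, has two stages. One first averages over the data to find the mean and variance of the estimator at a point, and then integrates over that point.

The work closest to our argument is that of Byholt and Hjort \cite{byholt1996} and Hjort \cite{hjort1999}, who write the static MISE in terms of the density of the difference of two observations. Byholt and Hjort also expand the squared error over pairs of observations \cite[Sect.~4.2]{byholt1996}. For two fixed normal densities, they evaluate $\int f_1f_2$ as the density at zero of a difference of independent variables \cite[Sect.~2.3]{byholt1996}. We use these two devices, and neither is new.

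In this note, we apply the second device to variables that may be \emph{dependent}, namely two observations, each perturbed by its own kernel noise. The average over the data and the integral over the line are then taken in one step. The resulting identity covers even an observation paired with itself, so the variance needs no calculation of its own. The full theorem of \cite{wang2024} follows by substitution.

\section{Problem Formulation}

We keep the notation of \cite{wang2024}. For $a>0$, let $\phi_a(x)\triangleq e^{-x^2/(2a^2)}/(\sqrt{2\pi}a)$. We write $N(m,v)$ for the normal law with mean $m$ and variance $v\ge0$, where $N(m,0)$ is the point mass at $m$. The window holds $T$ batches, and batch $i$ consists of $n_i\ge1$ observations $x^{(i)}_1,\ldots,x^{(i)}_{n_i}$ with law $N(\mu_i,\gamma_i^2)$. All observations are independent. The target is $p_t(x)=\phi_{\gamma_t}(x-\mu_t)$. The means and standard deviations are fixed numbers, with $\gamma_i,\gamma_t>0$.

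\vspace{.2cm}
\noindent
{\bf Sliding Window Estimator:} Given a bandwidth $\sigma>0$ and a fixed weight vector $\alphab\in\R^T$, set
\begin{equation}\label{eq:est}
\hat h_t(x)\triangleq\sum_{i=1}^T\frac{\alpha_i}{n_i}\sum_{k=1}^{n_i}\phi_\sigma\big(x-x^{(i)}_k\big).
\end{equation}
This is a density when the weights are nonnegative and sum to one, but the theorem holds for all real weights.

\vspace{.2cm}
\noindent
{\bf Mean Integrated Squared Error:} With the error $e(x)\triangleq\hat h_t(x)-p_t(x)$, define
\begin{equation*}
MISE\triangleq\int\E[e(x)^2]\,dx,\qquad IB^2\triangleq\int(\E[e(x)])^2\,dx .
\end{equation*}
The second quantity is the integrated squared bias. Since $p_t$ is not random, the integrated variance $IV\triangleq\int\operatorname{Var}(\hat h_t(x))\,dx$ satisfies $MISE=IB^2+IV$.

\section{Theoretical Result: Exact MISE and Optimal Weights}

The following is Theorem 1 of \cite{wang2024}.

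\begin{theorem}[Wang, Ding and Shahrampour]\label{thm:mise}
Define $\Phib\in\R^{T\times T}$, $\thetab\in\R^T$ and the diagonal matrix $\Db\in\R^{T\times T}$ by
\begin{gather*}
[\Phib]_{ij}=\phi_{(2\sigma^2+\gamma_i^2+\gamma_j^2)^{1/2}}(\mu_i-\mu_j),\qquad
\theta_i=\phi_{(\sigma^2+\gamma_i^2+\gamma_t^2)^{1/2}}(\mu_i-\mu_t),\\
[\Db]_{ii}=\frac{1}{2n_i\sqrt\pi}\bigg(\frac1\sigma-\frac{1}{\sqrt{\sigma^2+\gamma_i^2}}\bigg),
\end{gather*}
and let $\Lambdab=\Phib+\Db$. Then the estimator \eqref{eq:est} satisfies
\begin{align}
MISE&=\alphab^\top\Lambdab\alphab-2\thetab^\top\alphab+\frac{1}{2\gamma_t\sqrt\pi},\label{eq:mise}\\
IB^2&=\alphab^\top\Phib\alphab-2\thetab^\top\alphab+\frac{1}{2\gamma_t\sqrt\pi},\label{eq:bias}\\
IV&=\alphab^\top\Db\alphab.\label{eq:var}
\end{align}
\end{theorem}

The Appendix contains the whole proof. As in \cite{wang2024}, the best weights are obtained at once by minimizing \eqref{eq:mise}.

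\begin{corollary}
Among nonnegative weight vectors with $\sum_i\alpha_i=1$, those with the smallest MISE are exactly the minimizers of $\alphab^\top\Lambdab\alphab-2\thetab^\top\alphab$.
\end{corollary}

\section{Comparison with Earlier Proofs}

We know of no proof of Theorem \ref{thm:mise} in the literature other than the original one. The static derivations adapt readily to weighted batches, however, so we compare with them as well. Here $p_i$ is the density of batch $i$, and $*$ is convolution.
\begin{itemize}
\item {\bf Product formula:} The proof in \cite{wang2024} starts from the pointwise formula for a product of two Gaussian densities. It derives the bias and variance at a point, computes $\phi_\sigma*p_i$ and $\phi_\sigma^2*p_i$, and then integrates the variance and three kinds of bias terms.
\item {\bf Interchange of integrals:} Fubini's theorem removes the need for $\phi_\sigma^2*p_i$ in closed form \cite{wandjones1995,byholt1996,hjort1999}. This gives the shortest earlier route that we know. It still derives the pointwise mean and variance, and it still takes two successive rounds of Gaussian convolution. The first produces intermediate functions, either the means $\phi_\sigma*p_i$ or the difference densities of the data and of the kernel. The second integrates their products.
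\item {\bf Characteristic functions:} Plancherel's theorem moves the bias and the variance to the frequency domain, as in \cite[Theorem~1]{long2014}. The resulting Gaussian Fourier integrals must then be evaluated.
\end{itemize}
Our proof applies Lemma \ref{lem:pair} once to each term and obtains its final value directly. It has no pointwise moment formulas, no formula for the variance of a sum, no second round of convolution and no transform. The Gaussian fact behind it is that sums of independent normal variables are normal, which we prove below without computing an integral. The theorem is elementary on every route, and the simplification consists in removing these steps.

\section{Conclusion}

We derived the exact MISE of the Gaussian sliding window estimator from one identity. The argument also explains the form of the answer. The integrated squared bias pairs the data with an independent copy, while the MISE pairs the data with themselves. These differ only where an observation meets itself, and the diagonal matrix $\Db$ records the difference. The identity assumes no independence, so it also evaluates each term of the MISE when the observations are jointly Gaussian with arbitrary correlations.

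\section{Appendix: Proof of Theorem \ref{thm:mise}}

If $Z,Z'$ are independent standard normal variables, their joint density is invariant under rotations, so $cZ+dZ'$ has the law of $(c^2+d^2)^{1/2}Z$ for all real $c,d$. Hence sums of independent normal variables are normal, and their means and variances add. This argument is classical; see \cite{eisenberg2008}.

\begin{lemma}\label{lem:pair}
Let $a,b>0$, and let $X,Y$ be random variables, possibly dependent or constant, with $X-Y\sim N(m,v)$. Then
\begin{equation*}
\int\E\big[\phi_a(x-X)\,\phi_b(x-Y)\big]\,dx=\phi_{(a^2+b^2+v)^{1/2}}(m).
\end{equation*}
\end{lemma}

\begin{proof}
Take $Z,Z'$ as above, independent of $(X,Y)$. We show that both sides are the density at zero of
\begin{equation*}
W=(X+aZ)-(Y+bZ')\sim N(m,\,a^2+b^2+v).
\end{equation*}
Given $(X,Y)$, the two brackets are independent with densities $\phi_a(\cdot-X)$ and $\phi_b(\cdot-Y)$. Averaging the conditional density of their difference shows that
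\begin{equation*}
g(s)=\int\E\big[\phi_a(x+s-X)\,\phi_b(x-Y)\big]\,dx
\end{equation*}
is a density of $W$. It is continuous by dominated convergence, with the bound $\phi_a(0)\phi_b(x-Y)$. It therefore equals the normal density of $W$ at every point, and we set $s=0$. \qed
\end{proof}

We now prove the theorem. The error $e(x)$ is a weighted sum of terms $\phi_a(x-X)$. Each observation $X$ of batch $i$ contributes one, with $a=\sigma$ and weight $\alpha_i/n_i$. The target contributes one, with $X=\mu_t$, $a=\gamma_t$ and weight $-1$. For a pair of such terms, Lemma \ref{lem:pair} gives the following values.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\small
\begin{tabular}{lccc}
\hline
Pair & $m$ & $a^2+b^2+v$ & Value\\
\hline
independent observations, batches $i,j$ & $\mu_i-\mu_j$ & $2\sigma^2+\gamma_i^2+\gamma_j^2$ & $[\Phib]_{ij}$\\
observation of batch $i$ and target & $\mu_i-\mu_t$ & $\sigma^2+\gamma_t^2+\gamma_i^2$ & $\theta_i$\\
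target and itself & $0$ & $2\gamma_t^2$ & $1/(2\gamma_t\sqrt\pi)$\\
observation and itself & $0$ & $2\sigma^2$ & $1/(2\sigma\sqrt\pi)$\\
\hline
\end{tabular}
\end{center}

Let $\tilde e$ be the error computed from an independent copy of the data, so that $IB^2=\int\E[e(x)\tilde e(x)]\,dx$. Expand this product. Only the first three rows occur, with $i=j$ allowed in the first. Since the weights within batch $i$ add up to $\alpha_i$, we obtain \eqref{eq:bias}.

The expansion of $MISE=\int\E[e(x)e(x)]\,dx$ is the same, except where an observation now meets itself instead of its copy. Batch $i$ has $n_i$ such pairs, each of weight $\alpha_i^2/n_i^2$. For each of them, the last row replaces the value $[\Phib]_{ii}=1/\big(2\sqrt\pi\sqrt{\sigma^2+\gamma_i^2}\big)$. Thus
\begin{equation*}
IV=MISE-IB^2=\sum_{i=1}^T\frac{\alpha_i^2}{n_i}\Big(\frac{1}{2\sigma\sqrt\pi}-[\Phib]_{ii}\Big)=\alphab^\top\Db\alphab .
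\end{equation*}
This is \eqref{eq:var}, and adding \eqref{eq:bias} gives \eqref{eq:mise}. \qed

\end{document}
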